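\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\cS}{\mathcal{S}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ct}{\mathsf{t}}
\newcommand{\ch}{\mathsf{h}}

\title{\bf Structure-reversibility of multidimensional reflecting random walks, with an application to queueing networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A skip free reflecting random walk on the nonnegative integer orthant is structure-reversible if it has a stationary distribution under which its time reversal is again such a walk. Kobayashi, Miyazawa and Shimizu characterized this property in dimension two, when both the walk and its boundary-free version are irreducible. We give explicit necessary and sufficient conditions, and the stationary distribution, in every dimension. They apply to irreducible walks which satisfy a rank condition on the increments, or never decrease two coordinates at once, or never increase two coordinates at once. In dimension two we settle all irreducible walks. The key fact is that the stationary distribution of an irreducible structure-reversible walk is exactly geometric along every lattice ray. For general irreducible positive recurrent walks, structure-reversibility amounts to solving a finite polynomial system in each fixed dimension, but it is undecidable when the dimension is part of the input.
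\end{abstract}

\section{Introduction}

A reflecting random walk on the orthant $\Z_+^d$ is a Markov chain whose increment distribution depends only on the set of positive coordinates. It describes a network of $d$ queues whose dynamics depend on which nodes are busy. Its stationary distribution is rarely explicit, and time reversal is a classical way to find the cases in which it is (see \cite{Kelly,Miya2013,Serfozo}).

Kobayashi, Miyazawa and Shimizu \cite{KMS} call the walk structure-reversible if its stationary time reversal is again a reflecting random walk. The term goes back to \cite{Miya1997}. Theorems 3.1 and 4.1 of \cite{KMS} characterize this property for $d=2$, assuming that the walk is irreducible and that its interior increments generate an irreducible walk on $\Z^2$. The stationary distribution is then geometric on each face. Appendix A of \cite{KMS} treats one family for which the second assumption fails. The proofs proceed by cases on the planar step set, and we know of no characterization for $d\ge3$.

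Our main result, Theorem \ref{thm:main}, is a characterization in every dimension in terms of the transition probabilities. Besides irreducibility, it needs any one of three assumptions: a rank condition on the increments, no simultaneous decrease of two coordinates, or no simultaneous increase of two coordinates. For $d\le3$ the rank condition only asks that the interior increments span $\R^d$. Hence the theorem contains that of \cite{KMS} under a weaker hypothesis. For $d=2$ a single family of irreducible walks is left out, and Theorem \ref{thm:two} settles it.

The case analysis is replaced by a scaling argument. For a structure-reversible walk, any path can be dilated by repeating each step $k$ times. Under irreducibility alone, this makes the stationary distribution geometric along every lattice ray (Theorem \ref{thm:ray}). The problem then becomes one about two homogeneous functions on the rational orthant, where arbitrarily short steps are available.

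We also study irreducible walks without the three assumptions. In dimension three, structure-reversibility forces the stationary distribution to be geometric on each of finitely many cones, and this fails in dimension four (Theorem \ref{thm:three}). For positive recurrent walks there is a finite criterion in each fixed dimension (Theorem \ref{thm:cycle}), but no algorithm works in all dimensions, even under the irreducibility assumptions of \cite{KMS} (Theorem \ref{thm:undec}). Thus a checkable extension of \cite{KMS} to all dimensions must make some further assumption.

Related work starts from a prescribed form of the stationary distribution. Product forms are characterized for $d=2$ by Latouche and Miyazawa \cite{LM}, and Bayer and Boucherie \cite{BB} study the walks on $\Z_+^d$ having a given geometric product form. Finite sums of geometric terms are studied for $d=2$ in \cite{AD,CBG}. Here, as in \cite{KMS}, the form of the distribution is a conclusion. Our cycle criterion adapts Kolmogorov's criterion (see \cite{Kelly}). The simulation of counter machines by reflecting random walks is due to Gamarnik \cite{Gam2002,Gam2007}, who used it for undecidability results on stability and stationary probabilities.

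The paper has five sections. Section \ref{sec:model} introduces the walk and the assumptions. Section \ref{sec:char} proves the characterization, and Section \ref{sec:sing} deals with the walks which it does not cover. Section \ref{sec:appl} applies it to a queueing network with $d$ nodes. Two proofs are deferred to the appendices.

\section{Multidimensional reflecting random walk and its time-reversed process}
\label{sec:model}

Let $D=\{1,\dots,d\}$, $\cS=\Z_+^d$ and $\U=\{-1,0,1\}^d$. For $x\in\R_+^d$ and $u\in\U$, put
\[
A(x)=\{i; x_i>0\},\qquad u^+=\{i;u_i=1\},\qquad u^-=\{i;u_i=-1\}.
\]
For $A\subseteq D$, the set $\cS_A=\{n\in\cS;A(n)=A\}$ is called a face, and $\cS_D$ is the interior. We write $e_i$ for the unit vectors, $\R^A$ for the span of $\{e_i;i\in A\}$, and $\one_A=\sum_{i\in A}e_i$.

For each $A\subseteq D$, let $p^A$ be a probability distribution on $\U$ with $p^A(u)=0$ unless $u^-\subseteq A$. A \emph{reflecting random walk} is a Markov chain $\{Z_\ell\}$ on $\cS$ with transition probabilities
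\begin{equation}\label{eq:rrw}
P(n,n+u)=p^{A(n)}(u).
\end{equation}
The random walk on $\Z^d$ with increment distribution $p^D$ is called the \emph{free walk}. We use the following conditions.
\begin{itemize}
\item[(i)] $\{Z_\ell\}$ is irreducible on $\cS$.
\item[(ii)] At least one of the following holds.
\begin{itemize}
\item[(ii-a)] For $A=D$, and for each $A$ with $2\le|A|\le d-2$, the support of $p^A$ is not contained in a proper linear subspace of $\R^A$.
\item[(ii-b)] $|u^-|\le1$ whenever $p^A(u)>0$ for some $A$.
\item[(ii-c)] $|u^+|\le1$ whenever $p^A(u)>0$ for some $A$.
\end{itemize}
\end{itemize}
A boundary face meets the requirement in (ii-a) as soon as one of its zero coordinates can become positive in one step. For $d\le3$, (ii-a) follows from irreducibility of the free walk. Condition (ii-b) allows simultaneous arrivals and forks, while (ii-c) allows simultaneous departures and joins.

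Under (i), a stationary distribution $\pi$ is unique and positive if it exists. The time-reversed process then has transition probabilities $\tilde P(m,n)=\pi(n)P(n,m)/\pi(m)$.

\begin{definition}[\cite{KMS} for $d=2$]
The walk $\{Z_\ell\}$ is \emph{structure-reversible} if it has a stationary distribution and $\tilde P$ has the form \eqref{eq:rrw} for some distributions $\tilde p^A$. That is,
\begin{equation}\label{eq:sr}
\pi(n)\,p^{A(n)}(u)=\pi(n+u)\,\tilde p^{A(n+u)}(-u),\qquad u\in\U,\quad n,n+u\in\cS.
\end{equation}
\end{definition}

\section{Characterization of structure-reversibility}
\label{sec:char}

For $\eta_A=(\eta_{A,i})_{i\in A}$ with positive entries and $x\in\R^A$, write $\eta_A^{\,x}=\prod_{i\in A}\eta_{A,i}^{x_i}$. Empty products equal $1$.

\begin{theorem}\label{thm:main}
Let $d\ge1$, and assume (i) and (ii). Then $\{Z_\ell\}$ is structure-reversible if and only if there are $c_A>0$ and $\eta_A\in(0,1)^A$, $A\subseteq D$, with the following properties.
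\begin{itemize}
\item[(a1)] $c_A\,p^A(u)=c_{A\cup u^+}\,p^{A\cup u^+}(u)$ for all $A\subseteq D$ and $u\in\U$.
\item[(a2)] If the walk can move from $\cS_A$ to $\cS_B$ in one step, then $\eta_{A,i}=\eta_{B,i}$ for $i\in A\cap B$.
\item[(a3)] For every nonempty $A\subseteq D$,
\[
\sum_{u\in\U;\,u^+\subseteq A}c_{A\cup u^-}\,p^{A\cup u^-}(u)\,\eta_{A\cup u^-}^{-u}=c_A.
\]
\end{itemize}
In this case,
\begin{equation}\label{eq:pi}
\pi(n)=K^{-1}c_A\,\eta_A^{\,n}\quad(n\in\cS_A),\qquad K=\sum_{A\subseteq D}c_A\prod_{i\in A}\frac{\eta_{A,i}}{1-\eta_{A,i}}.
\end{equation}
The sufficiency of (a1)--(a3) does not need (ii).
\end{theorem}

\begin{remark}\label{rem:common}
Suppose that each $\cS_A$ with $\emptyset\ne A\ne D$ has a transition to or from some $\cS_B$ with $B\supsetneq A$. Then (a2) just says that $\eta_{A,i}=\eta_i$ for a single vector $\eta\in(0,1)^d$.
\end{remark}

\begin{remark}
Let $d=2$ and assume (ii-a). Some interior increment changes any given coordinate, so Remark \ref{rem:common} applies under (a1). The constants of \cite{KMS} are $c^{(k+)}=c_D/c_{\{k\}}$ and, when nonzero, $c^{(k0)}=c_{\{k\}}/c_\emptyset$. Our (a1) corresponds to their (a1)--(a3), and our (a3) to their equations $\gamma_1=\gamma_2=\gamma_+=1$. We thus recover Theorem 4.1 of \cite{KMS}, and see that its equation $\gamma_0=1$ is redundant. For $d=4$, irreducibility of the free walk cannot replace (ii); see Example \ref{ex:free}.
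\end{remark}

The necessity part rests on the following result, which does not use (ii).

\begin{theorem}\label{thm:ray}
Assume (i). If $\{Z_\ell\}$ is structure-reversible, then for each $n\in\cS$ there are $C(n)>0$ and $\psi(n)\in\R$ such that
\begin{equation}\label{eq:ray}
\pi(kn)=C(n)e^{k\psi(n)},\qquad k=1,2,\dots.
\end{equation}
\end{theorem}

From here to the end of Lemma \ref{lem:all}, we assume (i) and structure-reversibility. Put $r^A=p^A+\tilde p^A$. Adding \eqref{eq:sr} for $(n,u)$ to the same equation for $(n+u,-u)$ with its sides exchanged, we get
\begin{equation}\label{eq:sym}
\pi(n)\,r^{A(n)}(u)=\pi(n+u)\,r^{A(n+u)}(-u).
\end{equation}
Let
\[
E_B=\{u\in\U\cap\R^B;\ u\ne0,\ r^B(u)>0\},\qquad B\subseteq D.
\]
Taking $n=2\cdot\one_B$ in \eqref{eq:sym} shows that $E_B=-E_B$. For $u\in E_B$, put $\kappa_B(u)=\log(r^B(u)/r^B(-u))$.

\begin{lemma}\label{lem:edge}
Let $u\in\U\setminus\{0\}$, let $l\ge1$ be an integer, and suppose that $n$ and $m=n+lu$ lie in $\cS$. Put $B=A(n)\cup A(m)$. Then $r^{A(n)}(u)>0$ if and only if $u\in E_B$. In this case $r^{A(m)}(-u)>0$ and
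\begin{equation}\label{eq:seg}
\frac{\pi(m)}{\pi(n)}=\frac{r^{A(n)}(u)}{r^{A(m)}(-u)}\,e^{(l-1)\kappa_B(u)}.
\end{equation}
\end{lemma}

\begin{proof}
We have $u^-\subseteq A(n)$ and $B=A(n)\cup u^+$. Hence $u\in\R^B$, $2n\in\cS_{A(n)}$ and $2n+u\in\cS_B$. By \eqref{eq:sym} at $2n$, the inequality $r^{A(n)}(u)>0$ is equivalent to $r^B(-u)>0$, that is, to $u\in E_B$. The same argument applies to $m$ and $-u$. The points $n+ju$ with $0<j<l$ lie in $\cS_B$, so multiplying \eqref{eq:sym} along the segment gives \eqref{eq:seg}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ray}]
By (i), there are distinct states $0=n^0,n^1,\dots,n^s=n$ with $P(n^{j-1},n^j)>0$. Apply Lemma \ref{lem:edge} to $kn^{j-1}$ and $kn^j$, with $u=n^j-n^{j-1}$ and $l=k$. The faces involved do not depend on $k$. Hence $\log\pi(kn^j)-\log\pi(kn^{j-1})$ is an affine function of $k\ge1$. Summing over $j$ proves \eqref{eq:ray}.
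\end{proof}

Formula \eqref{eq:ray} determines $C(n)$ and $\psi(n)$, and shows that $C(jn)=C(n)$ and $\psi(jn)=j\psi(n)$ for integers $j\ge1$. So both functions extend uniquely to $\Q_+^d$ with
\[
C(tx)=C(x),\qquad \psi(tx)=t\psi(x),\qquad t\in\Q,\ t>0.
\]

\begin{lemma}\label{lem:slide}
Let $u\in E_B$ and let $t>0$ be rational. If $x$ and $y=x+tu$ lie in $\Q_+^d$ and $A(x)\cup A(y)=B$, then
\[
\psi(y)-\psi(x)=t\kappa_B(u),\qquad \frac{C(y)}{C(x)}=\frac{r^{A(x)}(u)}{r^{A(y)}(-u)}\,e^{-\kappa_B(u)}.
\]
In particular, $C(x)=C(y)$ if $A(x)=A(y)=B$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:seg} to $kx$ and $ky$ with $l=kt$, where $k$ runs over the positive multiples of a common denominator of $x$ and $t$. After taking logarithms and using \eqref{eq:ray}, both sides are affine in $k$. Compare their coefficients.
\end{proof}

Let $F_A=\{x\in\Q_+^d;A(x)=A\}$. Call $A$ \emph{regular} if $C$ is constant on $F_A$ and $\psi(x)=\theta_A\cdot x$ on $F_A$ for some $\theta_A\in\R^A$. By homogeneity, $A$ is regular if $|A|\le1$.

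\begin{lemma}\label{lem:rules}
The following hold for $B\subseteq D$.
\begin{itemize}
\item[(r1)] If $E_B$ spans $\R^B$, then $B$ is regular.
\item[(r2)] If $B$ is regular, $u\in E_B$ and $B\setminus u^+\subseteq A\subseteq B$, then $A$ is regular and $\theta_{A,i}=\theta_{B,i}$ for $i\in A$.
\item[(r3)] If $u\in E_B$, $u^-=\{i\}$ and $B\setminus\{i\}$ is regular, then $B$ is regular.
\end{itemize}
\end{lemma}

\begin{proof}
Let $u^1,\dots,u^b\in E_B$ be a basis of the span $V$ of $E_B$, and choose $\theta\in\R^B$ with $\theta\cdot u^j=\kappa_B(u^j)$ for all $j$. We claim that
\begin{equation}\label{eq:leaf}
C(y)=C(x),\quad \psi(y)-\theta\cdot y=\psi(x)-\theta\cdot x\qquad (x,y\in F_B,\ y-x\in V).
\end{equation}
Write $y-x=\sum_jt_ju^j$ with rational $t_j$. Starting from $x$, make the moves $t_1u^1/N,\dots,t_bu^b/N$, and repeat this block $N$ times. All visited points are within $O(1/N)$ of the segment from $x$ to $y$, so they lie in $F_B$ for large $N$. Now \eqref{eq:leaf} follows from Lemma \ref{lem:slide} and $\kappa_B(-u)=-\kappa_B(u)$. If $V=\R^B$, then $\psi(x)-\theta\cdot x$ is constant on $F_B$, and it vanishes by homogeneity. This proves (r1).

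For (r2), Lemma \ref{lem:slide} applied within $F_B$ gives $\kappa_B(u)=\theta_B\cdot u$. If $x\in F_A$, then $x+tu\in F_B$ for small rational $t>0$, because $u^-\subseteq A$ and $A\cup u^+=B$. The same lemma shows that $\psi(x)=\theta_B\cdot x$ and that $C(x)$ does not depend on $x\in F_A$.

For (r3), the linear map $x\mapsto x+x_iu$ sends $F_B$ into $F_{B\setminus\{i\}}$. By Lemma \ref{lem:slide}, $C$ is constant on $F_B$, and $\psi(x)=\theta_{B\setminus\{i\}}\cdot(x+x_iu)-x_i\kappa_B(u)$ there.
\end{proof}

\begin{lemma}\label{lem:all}
If (ii) also holds, then every $A\subseteq D$ is regular.
\end{lemma}

\begin{proof}
Assume (ii-a). Then $D$ is regular by (r1). For each $i$, the symmetric spanning set $E_D$ contains some $u$ with $u_i=1$, so $D\setminus\{i\}$ is regular by (r2). For $2\le|A|\le d-2$, use downward induction on $|A|$. If the support of $p^A$ lies in $\R^A$, then it spans $\R^A$ and (r1) applies. Otherwise $p^A(u)>0$ for some $u$ with $B=A\cup u^+\supsetneq A$. Then $u\in E_B$ by Lemma \ref{lem:edge}, and (r2) applies.

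Assume (ii-b). Let $P(n,m)>0$ with $u=m-n\ne0$, and put $B=A(n)\cup A(m)$. Then $u\in E_B$. Either $A(m)=B$, or $u^-=\{i\}$ and $A(m)=B\setminus\{i\}$. If $A(m)$ is regular, then $B$ is therefore regular by (r3), and $A(n)$ is regular by (r2). Every state leads to the origin and $\emptyset$ is regular, so all sets are regular.

Under (ii-c), the same argument with $-u$ shows that regularity passes from $A(n)$ to $A(m)$. Since every state is reached from the origin, all sets are again regular.
\end{proof}

The next lemma does not assume structure-reversibility.

\begin{lemma}\label{lem:kernel}
Assume (a1) and (a2), and let $\mu(n)=c_{A(n)}\eta_{A(n)}^{\,n}$. If $m\in\cS_A$ and $u\in\U$ satisfies $u^+\subseteq A$, then, with $B=A\cup u^-$,
\begin{equation}\label{eq:kernel}
\frac{\mu(m-u)P(m-u,m)}{\mu(m)}=\frac{c_B}{c_A}\,p^B(u)\,\eta_B^{-u}.
\end{equation}
\end{lemma}

\begin{proof}
Put $n=m-u$. Then $A(n)\cup u^+=B$, so (a1) gives $c_{A(n)}P(n,m)=c_Bp^B(u)$. If this number is zero, both sides of \eqref{eq:kernel} vanish. Otherwise $2n\to n+m\to2m$ are transitions of positive probability, through $\cS_{A(n)}$, $\cS_B$ and $\cS_A$. By (a2), $\eta_{A(n)}$ and $\eta_A$ are restrictions of $\eta_B$, and \eqref{eq:kernel} follows.
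\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that (a1)--(a3) hold. The measure $\mu$ of Lemma \ref{lem:kernel} has total mass $K<\infty$. For $m\in\cS_A$, we have $m-u\in\cS$ exactly when $u^+\subseteq A$. Summing \eqref{eq:kernel} over these $u$ and using (a3), we get $(\mu P)(m)=\mu(m)$ for all $m\ne0$. This also holds at $m=0$, because $\mu P$ and $\mu$ have the same finite mass. Hence $\pi=\mu/K$. The left side of \eqref{eq:kernel} is now $\tilde P(m,m-u)$, and the right side depends only on $A$ and $u$. So the walk is structure-reversible.

Conversely, suppose that the walk is structure-reversible. By Lemma \ref{lem:all} and \eqref{eq:ray} with $k=1$, we have $\pi(n)=c_A\eta_A^{\,n}$ on $\cS_A$, where $c_A>0$ and $\eta_{A,i}=e^{\theta_{A,i}}$. Summability gives $\eta_{A,i}<1$.

Let $P(n,m)>0$ with $u=m-n\ne0$, and put $B=A(n)\cup A(m)$. By (r2) applied to $u$ and to $-u$, both $\eta_{A(n)}$ and $\eta_{A(m)}$ are restrictions of $\eta_B$. This proves (a2).

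For (a1), put $B=A\cup u^+$. We may assume $u^-\subseteq A$, since both sides vanish otherwise. Let $n=2\cdot\one_A$ and $n'=2\cdot\one_B$. Both $n+u$ and $n'+u$ lie in $\cS_B$, so \eqref{eq:sr} gives
\[
\frac{\pi(n)}{\pi(n+u)}\,p^A(u)=\tilde p^B(-u)=\frac{\pi(n')}{\pi(n'+u)}\,p^B(u).
\]
Thus $p^A(u)$ and $p^B(u)$ vanish together. If they are positive, then by (a2) the two ratios are $(c_A/c_B)\eta_B^{-u}$ and $\eta_B^{-u}$. This proves (a1). Finally, Lemma \ref{lem:kernel} turns the stationary equations into (a3).
\end{proof}

We next relate structure-reversibility to product form. The first part below extends Corollary 3.1 of \cite{KMS}.

\begin{corollary}\label{cor:product}
Assume (i) and (a1)--(a3).
\begin{itemize}
\item[(1)] $\pi$ is the product of its marginals if and only if $\eta_{A,i}=\eta_{\{i\},i}$ for all $i\in A\subseteq D$, and $c_A/c_\emptyset=\prod_{i\in A}(c_{\{i\}}/c_\emptyset)$ for all $A$.
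\item[(2)] Suppose that $\eta_{A,i}=\eta_i$ for all $i\in A\subseteq D$. For small $\varepsilon>0$, the reflecting random walk given by $\hat p^A(u)=\varepsilon c_Ap^A(u)$ for $u\ne0$ is structure-reversible, with stationary distribution $\prod_i(1-\eta_i)\eta_i^{n_i}$.
\end{itemize}
\end{corollary}

\begin{proof}
Product form is equivalent to $\pi(n)/\pi(0)=\prod_i(\pi(n_ie_i)/\pi(0))$ for all $n$. Substituting \eqref{eq:pi} gives (1). For (2), subtract $c_Ap^A(0)$ from both sides of (a3) and multiply by $\varepsilon$. This gives (a3) for $\hat p$ with all constants $c_A$ replaced by $1$. Conditions (a1) and (a2) are immediate for these constants.
\end{proof}

Thus, when the rates are common to all faces, as in the main theorem of \cite{KMS}, a face-dependent change of holding times always restores a geometric product form.

\section{Singular reflecting random walks}
\label{sec:sing}

We now drop (ii). For $d=2$, the next result and Theorem \ref{thm:main} together cover all irreducible walks.

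\begin{theorem}\label{thm:two}
Let $d=2$ and $\one=(1,1)$. Assume that (i) holds and (ii) fails. Then $\{Z_\ell\}$ is structure-reversible if and only if its nonzero increments of positive probability are exactly
\[
\pm\one\ \text{ on }\cS_D,\qquad \pm e_i,\ \one\ \text{ on }\cS_{\{i\}}\ (i=1,2),\qquad e_1,\ e_2,\ \one\ \text{ at }0,
\]
and
\[
\alpha_i:=\frac{p^{\{i\}}(e_i)}{p^{\{i\}}(-e_i)}<1\quad(i=1,2),\qquad \beta:=\frac{p^D(\one)}{p^D(-\one)}<1.
\]
In this case the walk is reversible. For $k,l\ge0$, we have $\pi(ke_i+l\one)=b\,\alpha_i^k\beta^l$, where $b>0$ depends only on $i$ and on which of $k,l$ are zero.
\end{theorem}

\begin{proof}
Since (ii-b) fails, $p^D(-\one)>0$. Since (ii-a) fails, $p^D$ is then supported by $\{0,\pm\one\}$. If the walk is structure-reversible, it follows that $E_D=\{\pm\one\}$, while $E_{\{i\}}\subseteq\{\pm e_i\}$ by definition. By Lemma \ref{lem:edge}, every move is along an axis or along an edge $\{n,n+\one\}$. These edges form a tree on $\cS$, so (i) requires each of them to be used in both directions. This gives the listed increments.

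Now suppose that the increments are as listed. Each edge is a cut of the tree, and stationary flows across a cut balance. Hence a probability distribution is stationary exactly when it satisfies detailed balance, and then $\tilde P=P$. Solving detailed balance from the origin, first along an axis and then along a diagonal, gives the stated form. It is summable if and only if $\alpha_1,\alpha_2,\beta<1$.
\end{proof}

If $\beta\ne\alpha_1\alpha_2$, this distribution is not geometric in the interior, so (ii) cannot be omitted from Theorem \ref{thm:main}. It is still geometric on each side of the diagonal. By a \emph{cone} we mean a subset of $\Q_+^d$ defined by finitely many weak or strict homogeneous linear inequalities with rational coefficients. Call $\pi$ \emph{piecewise geometric} if $\Q_+^d$ is covered by finitely many cones such that $\log\pi$ is affine on the lattice points of each.

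\begin{theorem}\label{thm:three}
For $d=3$, every irreducible structure-reversible walk has a piecewise geometric stationary distribution. For $d=4$, there is an irreducible, positive recurrent and reversible reflecting random walk whose stationary distribution is not piecewise geometric.
\end{theorem}

The proof is given in Appendix \ref{app:three}. Although the geometric form is lost, a finite criterion survives in each dimension.

\begin{theorem}\label{thm:cycle}
For each $d$ there is an integer $L_d$ with the following property. An irreducible positive recurrent reflecting random walk on $\Z_+^d$ is structure-reversible if and only if there is a transition matrix $Q$ of the form \eqref{eq:rrw} such that
\begin{itemize}
\item[(k1)] $Q(m,n)>0$ exactly when $P(n,m)>0$, for $n,m\in\{0,1,2\}^d$;
\item[(k2)] $\prod_{j=1}^lP(n^{j-1},n^j)=\prod_{j=1}^lQ(n^j,n^{j-1})$ for every path $0=n^0,n^1,\dots,n^l=0$ of positive $P$-probability with $l\le L_d$.
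\end{itemize}
\end{theorem}

\begin{proof}
For necessity, take $Q=\tilde P$. For sufficiency, label a step from $n$ to $m$ by $(A(n),m-n,A(m))$. The label determines $P(n,m)$ and $Q(m,n)$. Every label occurs within $\{0,1,2\}^d$, so (k1) extends to all states.

Associate with a path the vector counting the occurrences of each label. The vectors of the closed paths at $0$ of positive probability span a finite dimensional space, so finitely many of them span it. These paths depend only on the supports of the $p^A$, for which there are finitely many possibilities. Choose $L_d$ such that, for each possibility, the paths of length at most $L_d$ give a spanning set.

The logarithm of the ratio of the two products in (k2) is a linear function of the count vector. So (k2) extends to closed paths of all lengths. Define $\mu(n)=\prod_jP(n^{j-1},n^j)/Q(n^j,n^{j-1})$ along a path of positive probability from $0$ to $n$. Appending a fixed return path to $0$ shows that this does not depend on the path. Hence $\mu(n)P(n,m)=\mu(m)Q(m,n)$ for all $n,m$, and summation over $n$ gives $\mu P=\mu$. An irreducible recurrent chain has only one invariant measure up to a factor (\cite[Chapter I]{Asmussen}). Therefore $\mu$ is proportional to $\pi$, and $Q=\tilde P$.
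\end{proof}

This proof gives no value for $L_d$. The next theorem, proved in Appendix \ref{app:undec}, shows that no effective bound exists.

\begin{theorem}\label{thm:undec}
No algorithm decides structure-reversibility from $d$ and rational distributions $p^A$, even if the walk is promised to be irreducible and positive recurrent and to have an irreducible free walk. Consequently, no computable sequence $(L_d)$ has the property in Theorem \ref{thm:cycle}.
\end{theorem}

\section{Application to a queueing network}
\label{sec:appl}

Consider $d$ nodes, and let the index $0$ stand for the outside, with $e_0=0$. Let $\nu_{ij}\ge0$ for $0\le i,j\le d$, where $\nu_{ii}=0$ and $\nu_{0j},\nu_{j0}>0$ for $j\in D$. When the set of busy nodes is $A$, a customer moves from $i$ to $j$ with probability
\[
p^A(e_j-e_i)=\nu_{ij}\,\beta_j(A),\qquad i\in A\cup\{0\},\quad j\ne i.
\]
Here $\beta_j(A)=1$ for $j\in A\cup\{0\}$, and $\beta_j(A)>0$ is arbitrary for an empty node $j$. These probabilities are assumed to sum to at most $1$, and $p^A(0)$ is the remainder. This is a discrete time Jackson network in which entry into empty nodes is accelerated or slowed down. Sufficient conditions for a two node network of this kind to be structure-reversible are given in Section 5 of \cite{KMS}.

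\begin{corollary}
This network is structure-reversible if and only if the following hold.
\begin{itemize}
\item[(b1)] $\beta_i(A)\beta_j(A\cup\{i\})=\beta_j(A)\beta_i(A\cup\{j\})$ for all $A$ and distinct $i,j\in D\setminus A$.
\item[(b2)] There is $\eta\in(0,1)^d$ such that, with $\eta_0=1$,
\[
\sum_{i\in A\cup\{0\}}\ \sum_{j=0}^d\beta_j(A)\Bigl(\nu_{ij}-\nu_{ji}\frac{\eta_j}{\eta_i}\Bigr)=0,\qquad \emptyset\ne A\subseteq D.
\]
\end{itemize}
Then $\pi(n)$ is proportional to $c_{A(n)}\prod_i\eta_i^{n_i}$, where $c_\emptyset=1$ and $c_{A\cup\{j\}}=\beta_j(A)c_A$.
\end{corollary}

\begin{proof}
Conditions (i) and (ii-b) hold, and Remark \ref{rem:common} applies. Since $\nu_{0j}>0$, (a1) says that $c_{A\cup\{j\}}=\beta_j(A)c_A$ for $j\in D\setminus A$. Such constants exist exactly when the product of the $\beta$'s does not depend on the order in which nodes are added, which is (b1). In (a3), the term of $u=e_i-e_j$ with $i\in A\cup\{0\}$ and $j\ne i$ equals $c_A\beta_j(A)\nu_{ji}\eta_j/\eta_i$. Subtracting $c_Ap^A(0)$ from both sides gives (b2).
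\end{proof}

Condition (b1) is a balance property of the kind familiar from Whittle networks (see \cite{Serfozo}).

\begin{example}
Let $0<\rho<1$. For $j\in D$, suppose that $\nu_{0j}=\rho\nu_{j0}$ and $\sum_{i\in D}\nu_{ij}=\sum_{i\in D}\nu_{ji}$. Let $\beta_j(A)=b_{|A|}$ for $j\in D\setminus A$, with any $b_0,\dots,b_{d-1}>0$. Then (b1) holds. Take $\eta_i=\rho$ for $i\in D$ in (b2). The terms with $i=0$ or $j=0$ vanish, and those with $i,j\in A$ cancel. The rest is a multiple of $\sum_{i\in A}\sum_{j\in D\setminus A}(\nu_{ij}-\nu_{ji})=0$. Hence the network is structure-reversible, and
\[
\pi(n)=\pi(0)\,b_0b_1\cdots b_{|A(n)|-1}\,\rho^{n_1+\dots+n_d}.
\]
By Corollary \ref{cor:product}, this is a product form only if all $b_k$ are equal. The network is not reversible if $\nu_{ij}\ne\nu_{ji}$ for some $i,j\in D$, as for a one-way ring of $d\ge3$ nodes with equal rates.
\end{example}

\appendix

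\section{Walks built from spanning trees}
\label{app:tree}

For distinct $n,m\in\cS$ with $u=m-n\in\U$, call $(B,u)$ with $B=A(n)\cup A(m)$ the \emph{type} of the step from $n$ to $m$. Since $B=A(n)\cup u^+$, a skip free transition matrix whose off-diagonal entries depend only on the type is a reflecting random walk. A step of type $(B,u)$ starts at $n$ exactly when $A(n)$ belongs to the family
\[
I(B,u)=\{A;\ B\setminus u^+\subseteq A\subseteq B\}.
\]

Suppose that some types, called \emph{rules}, have pairwise disjoint families $I(B,u)$ of nonempty sets. For $n\ne0$, put $Tn=n+u$ if $A(n)\in I(B,u)$ for a rule $(B,u)$. Otherwise put $Tn=n-e_{\min A(n)}$, and call this a \emph{default step}. Whether a step from $n$ to $m$ satisfies $m=Tn$ depends only on its type, and the same is true of $n=Tm$. If every orbit of $T$ reaches $0$, the edges $\{n,Tn\}$ form a spanning tree of $\cS$.

We may add to this tree all edges of some further types. On the resulting undirected graph, define
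\begin{equation}\label{eq:P0}
P_0(n,n+u)=\varepsilon\,2^{-\sigma(u)}\quad\text{for each edge }\{n,n+u\},\qquad \sigma(u)=\sum_iu_i,\quad \varepsilon=\tfrac12\,6^{-d}.
\end{equation}
The remaining probability, which is at least $1/2$, is put on the diagonal. Then $P_0$ is an irreducible reflecting random walk in detailed balance with $\mu_0(n)=4^{-\sigma(n)}$.

\begin{example}\label{ex:free}
Let $d=4$. Take the single rule $(\{1,2\},-e_1-e_2)$, and add the types $(D,e_i)$, $i\in D$, so that the free walk is irreducible. In $P_0$, halve the probability of the increment $e_1+e_2$, and put the difference on the diagonal. The set $\{n_3=n_4=0\}$ is attached to its complement only at the origin. So detailed balance holds for the measure equal to $2^{-\min(n_1,n_2)}\mu_0(n)$ on this set and to $\mu_0(n)$ elsewhere. The walk is therefore structure-reversible, but \eqref{eq:pi} fails on $\cS_{\{1,2\}}$.
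\end{example}

\section{Proof of Theorem \ref{thm:three}}
\label{app:three}

Let $d=3$. Call a subset of $\Q_+^3$ \emph{tame} if it is covered by finitely many cones on each of which $C$ is constant and $\psi$ is linear. These cones may be taken inside the sets $F_A$. By \eqref{eq:ray}, it suffices to show that $\Q_+^3$ is tame.

For $u\in E_B$ with $u^-\ne\emptyset$, define
\[
\Phi_{B,u}(x)=x+\bigl(\min_{i\in u^-}x_i\bigr)u\qquad\text{for }x\in\Q_+^3\text{ with }A(x)\in I(B,u).
\]
The domain is a finite union of cones on each of which the minimum is linear. By Lemma \ref{lem:slide}, the inverse image of a tame set under $\Phi_{B,u}$ is therefore tame.

Let $W$ be the union of the $F_A$ with $|A|\le1$ and the $F_A$ with $|A|=2$ and $E_A\ne\emptyset$. In the latter case, $E_A=-E_A$ contains some $u$ with $u^-\ne\emptyset$, and $\Phi_{A,u}$ maps $F_A$ into the coordinate axes. Hence $W$ is tame. By Lemma \ref{lem:edge}, every move from a state outside $W$ has a type $(D,u)$ with $u\in E_D$. In particular, the span $V$ of $E_D$ is nonzero by (i).

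If $\dim V=3$, all sets are regular by (r1) and (r2).

Suppose that $\dim V=2$, and write $V=\ker\lambda$ for a rational linear form $\lambda$. By \eqref{eq:leaf} and homogeneity, $C$ is constant and $\psi(x)-\theta\cdot x$ is a constant multiple of $\lambda(x)$ on each of the parts of $F_D$ given by the sign of $\lambda$. So $F_D$ is tame. Let $A=D\setminus\{k\}$ with $E_A=\emptyset$. By (i), some $u\in E_D$ has $u_k=1$. For $x\in F_A$ and small rational $t>0$, we have $x+tu\in F_D$ and $\lambda(x+tu)=\lambda(x)$. Applying Lemma \ref{lem:slide} and letting $t\downarrow0$, we see that $C$ is constant and $\psi$ is linear on each part of $F_A$ given by the sign of $\lambda$. So $F_A$ is tame.

Suppose that $\dim V=1$, so that $E_D=\{\pm v\}$. Let $n\notin W$ be a state, and take a path of positive probability from $n$ to $0$ without repeated states. Until it enters $W$, this path repeats a single increment $u\in\{\pm v\}$ in steps of type $(D,u)$. The entrance point has a zero coordinate, which must belong to $u^-$. Hence this point is $\Phi_{D,u}(n)$. By scaling, the complement of $W$ in $\Q_+^3$ is covered by the sets $\Phi_{D,u}^{-1}(W)$ with $u=\pm v$ and $u^-\ne\emptyset$. It is therefore tame. This proves the first assertion.

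For $d=4$, use Appendix \ref{app:tree} with the rules
\[
(\{1,2,3\},\,e_3-e_1-e_2),\qquad(\{1,3,4\},\,e_4-e_3),\qquad(\{1,2,4\},\,e_2-e_4).
\]
Their families are disjoint, and each step of $T$ decreases $3n_1+n_2+3n_3+2n_4$. So the number $\tau(n)$ of steps from $n$ to $0$ is finite, and clearly $\tau(n)\ge\max_in_i$. Let $P(n,Tn)=2\varepsilon$ and $P(Tn,n)=\varepsilon$, with the remaining probability on the diagonal. This is an irreducible reflecting random walk in detailed balance with the summable measure $2^{-\tau(n)}$.

Let $a,b\ge1$. If $a>b$, three runs of $b$ steps give
\[
(a,b,0,0)\to(a-b,0,b,0)\to(a-b,0,0,b)\to(a-b,b,0,0).
\]
If $a\le b$, the orbit reaches $(0,b-a,a,0)$ in $a$ steps, and then $0$ in $b$ default steps. By induction,
\[
\tau(a,b,0,0)=a+\bigl(2\lceil a/b\rceil-1\bigr)b.
\]
In a finite cover by cones, one cone contains all these points with $a/b$ sufficiently large. But $\tau$ is a different linear function on each sector $j-1<a/b\le j$, so it is not affine on that cone. Hence $\pi$ is not piecewise geometric. \qed

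\section{Proof of Theorem \ref{thm:undec}}
\label{app:undec}

A two-counter machine has counters $\mathsf x,\mathsf y$ and finitely many control states, including an initial state $q_0$ and a halting state $\ch\ne q_0$. Each $q\ne\ch$ carries one instruction, for one counter $z$. It is either ``increase $z$ and go to $q'$'', or ``if $z>0$, decrease $z$ and go to $q'$; otherwise go to $q''$''. It is undecidable whether such a machine, started at $q_0$ with empty counters, reaches $\ch$ (\cite[Chapter 14]{Minsky}). By inserting an increase and then a decrease of $\mathsf x$ on every arrow, we may assume that the directed graph of control states has no cycles of length one or two.

We construct a graph in which a given edge is a bridge exactly when the machine does not halt. We then perturb \eqref{eq:P0} on that edge.

\medskip\noindent\emph{Step 1: the graph.}
The coordinates are the two counters, the control states, a clock $\ct$, and two further coordinates $\mathsf a,\mathsf b$. Order them so that the last three are $\ch<\mathsf a<\mathsf b$. For an instruction on the counter $z$, let $Y$ run over the two subsets of $\{\mathsf x,\mathsf y\}\setminus\{z\}$. An instruction of the first kind gives the rules
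\[
(\{\ct,q,q',z\}\cup Y,\ e_{q'}-e_q-e_{\ct}+e_z),
\]
and one of the second kind gives the rules
\[
(\{\ct,q,q',z\}\cup Y,\ e_{q'}-e_q-e_{\ct}-e_z),\qquad(\{\ct,q,q''\}\cup Y,\ e_{q''}-e_q-e_{\ct}).
\]
If $A$ belongs to the family of one of these rules, its control states are $q$ and at most one successor of $q$. As there are no cycles of length one or two, they determine $q$. The counters in $A$ then determine the rule. So the families are disjoint.

Each step of $T$ decreases $(n_{\ct},\sigma(n))$ lexicographically, so all orbits reach $0$. Let $G$ be the spanning tree together with all edges of the types
\[
(D,e_i)\quad(i\in D),\qquad(\{\ct,q_0\},e_{\ct}).
\]
The edges $\{ke_{\ch},(k+1)e_{\ch}\}$, $k\ge0$, belong to the tree.

\medskip\noindent\emph{Step 2: $\{0,e_{\ch}\}$ is a bridge of $G$ if and only if the machine does not halt.}
Let $H$ be the set of states whose orbit contains $e_{\ch}$. The only tree edge leaving $H$ is $\{0,e_{\ch}\}$. So this edge is a bridge exactly when no added edge leaves $H$.

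An endpoint $n$ of an edge of type $(D,e_i)$ has at most one zero coordinate, so $n_{\mathsf a}+n_{\mathsf b}>0$. Its orbit uses only default steps, and its last nonzero state is $e_{\mathsf a}$ or $e_{\mathsf b}$. Hence $n\notin H$.

The other added edges join $ke_{q_0}+Ne_{\ct}$ to $ke_{q_0}+(N+1)e_{\ct}$, where $k\ge1$ and $N\ge0$. Encode a machine configuration $(q,i,j)$ by $w=e_q+ie_{\mathsf x}+je_{\mathsf y}$. If $q\ne\ch$, then from $kw+Ne_{\ct}$ the map $T$ repeats one rule until it has made $k$ steps or the clock is empty. In the former case it arrives at $kw'+(N-k)e_{\ct}$, where $w'$ encodes the next configuration. Once the clock is empty, only default steps occur, and no coordinate increases.

If the machine does not halt, the coordinate $\ch$ therefore stays zero on the orbit of every $ke_{q_0}+Ne_{\ct}$. No added edge meets $H$, and $\{0,e_{\ch}\}$ is a bridge. If the machine halts after $N$ instructions, the orbit of $e_{q_0}+Ne_{\ct}$ reaches some $e_{\ch}+ie_{\mathsf x}+je_{\mathsf y}$, and then reaches $e_{\ch}$ by default steps. Thus $e_{q_0}+Ne_{\ct}\in H$, while $e_{q_0}\notin H$. These two states are connected by added edges, so $\{0,e_{\ch}\}$ is not a bridge.

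\medskip\noindent\emph{Step 3: the walk.}
Define $P_0$ on $G$ by \eqref{eq:P0}. Obtain $P$ by doubling $P_0(0,e_{\ch})$ at the expense of $P_0(0,0)$. Since the origin is a face, $P$ is a reflecting random walk. It is irreducible, and its probabilities are rational and computable from the machine. Its free walk has all the increments $\pm e_i$, so it is irreducible too.

Starting from $0$, the expected number of visits to $n\ne0$ before the return to $0$ is $\sum_{m\ne0}P(0,m)g(m,n)$. Here $g$ is the Green function of the chain killed at $0$, which is the same for $P$ and $P_0$. For $P_0$, the corresponding expectation is $\mu_0(n)$ by the cycle formula for the stationary distribution (\cite[Chapter I]{Asmussen}). For $P$, it therefore lies between $\mu_0(n)$ and $2\mu_0(n)$. Hence $P$ is positive recurrent, and
\begin{equation}\label{eq:bound}
\mu_0(n)\le\pi(n)/\pi(0)\le2\mu_0(n).
\end{equation}

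\medskip\noindent\emph{Step 4: $P$ is structure-reversible if and only if $\{0,e_{\ch}\}$ is a bridge.}
If the edge is a bridge, $P$ is in detailed balance with the measure equal to $2\mu_0$ on $H$ and to $\mu_0$ elsewhere. So $P$ is reversible, and hence structure-reversible.

Conversely, suppose that $P$ is structure-reversible. By Theorem \ref{thm:ray}, the sequence $\pi(ke_{\ch})$, $k\ge1$, is geometric, and by \eqref{eq:bound} its ratio is $1/4$. Consequently,
\[
\tilde P(e_{\ch},0)=\tilde P(2e_{\ch},e_{\ch})=4P(e_{\ch},2e_{\ch})=2\varepsilon=P(e_{\ch},0),
\]
that is,
\begin{equation}\label{eq:flow}
\pi(0)P(0,e_{\ch})=\pi(e_{\ch})P(e_{\ch},0).
\end{equation}
So $\pi$ remains stationary if the two transitions along $\{0,e_{\ch}\}$ are replaced by staying in place. The modified chain is in detailed balance with $\mu_0$. If the edge were not a bridge, this chain would be irreducible, and $\pi=\pi(0)\mu_0$. The two sides of \eqref{eq:flow} would then be $\pi(0)\varepsilon$ and $\pi(0)\varepsilon/2$, a contradiction.

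\medskip
Steps 2 and 4 prove the first assertion. For the second, suppose that $(L_d)$ were computable. Then (k1), (k2) and the requirement that $Q$ be stochastic would form a computable finite system of polynomial equations and inequalities with rational coefficients. Solvability of such a system over the reals is decidable (\cite{Tarski}). By Theorem \ref{thm:cycle}, this contradicts the first assertion. \qed

\end{document}
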